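# Minimax Rates for Learning Koopman Eigenfunctions from Snapshot Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the principal Koopman eigenfunctions of an unknown nonlinear system can be learned on the basin of a stable fixed point. For a $C^s$ map in dimension $d$, observed through $n$ noisy snapshot pairs, the minimax error is of order $n^{-(s-\nu)/(2s+d)}$. Here $\nu\ge1$ is the ratio of the decay rate of the requested mode to that of the slowest mode. The lower bound holds around every nonresonant system with distinct eigenvalues and $\nu<s$. If the learner chooses the initial states, the minimax error becomes $n^{-(s-\nu)/(2s)}$ or $(\ln n/n)^{s/(2s+d)}$, according as $\nu$ is above or below $sd/(2s+d)$. We also show that the vector field of a stiff differential equation can be learned at a fixed sampling interval, with a loss of derivatives equal to its stiffness ratio.

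**Keywords:** Koopman eigenfunctions, representation learning, minimax rates, active learning, Schröder's equation

## 1 Introduction

A common way to learn a nonlinear system $x\mapsto T(x)$ is to search for features that evolve linearly [12, 21]. The basic features of this kind are the Koopman eigenfunctions, which solve
$$\phi\circ T=\lambda\phi. \tag{1.1}$$
On the basin of a stable fixed point, one seeks the *principal* eigenfunctions, whose eigenvalues are those of the Jacobian at that point. Together they linearize the system on the whole basin [10]. Their level sets give the isostables used in model reduction [13].

Equation (1.1) has many spurious solutions, so the first issue is identifiability. This was resolved by Kvalheim and Revzen [9]. Let $\rho$ be the spectral radius of the Jacobian, and call $\nu=\ln|\lambda|/\ln\rho$ the *spectral spread*. In the absence of resonances, a $C^s$ system with $s>\nu$ has exactly one $C^s$ principal eigenfunction for $\lambda$, up to scale.

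The statistical counterpart asks how many observations of $T$ are needed to learn this function. To our knowledge, that question has remained open. Available guarantees concern stochastic systems [8], a finite-dimensional projection of the Koopman operator [5], or a known vector field [1, 11].

The obstacle is that (1.1) is ill-posed. An orbit needs $k$ steps, where $\rho^k\approx h$, to come within distance $h$ of the fixed point. An error made there therefore returns to the rest of the basin multiplied by $|\lambda|^{-k}\approx h^{-\nu}$. We show that no estimator avoids this amplification and that nothing else is lost. Our contributions are the following.

- **Random snapshots:** Theorems 5.1 and 6.1 give the minimax rate $n^{-(s-\nu)/(2s+d)}$ with noise and $n^{-(s-\nu)/d}$ without, in every $L^p$ norm and with no logarithmic gap. The estimator is explicit and does not need to know $\nu$ or the fixed point.
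- **Stability:** Corollary 6.4 shows that the eigenfunction is Hölder continuous in the dynamics, with the sharp exponent $1-\nu/s$.
- **Designed snapshots:** Theorem 7.1 gives the minimax rate under adaptive sampling. It is always polynomially faster, and it has a phase transition at $\nu=sd/(2s+d)$.
- **Vector fields:** Over a Hölder class, data at a fixed sampling interval do not determine a differential equation [16]. Theorem 8.2 shows that on a basin the field can be learned when its stiffness ratio $\nu$ is below $s$, and identifies the rate. For $\nu\ge s$, identifiability fails.

Section 2 describes the model, and Section 3 introduces the quantities used in the analysis. Section 4 records identifiability with uniform constants. Sections 5 to 7 establish the rates, and Section 8 treats vector fields. Sections 9 and 10 discuss limitations and conclude. Earlier work is reviewed in Appendix A, and the longer proofs are collected in Appendix B.

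## 2 Preliminaries

**Main goal.** We wish to estimate a principal eigenfunction of an unknown map on a known compact part $K$ of its basin, using one-step observations.

**Notations.** Fix $d\ge1$ and $s>1$, and put
$$\ell=\lceil s\rceil-1,\qquad t=(s+\ell)/2,\qquad \gamma=\min\{1,t-1\},$$
so that $1\le\ell<t<s$. We write $B(x,r)$ for a closed ball and $T^j$ for the $j$-th iterate. The set $K$ lies in the interior of a closed ball $\mathcal X\subset\mathbb R^d$. The norm $\|\cdot\|_{C^s}$ controls, on $\mathcal X$, the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constant of those of order $\ell$. The norm of $L^p(K)$ is $\|\cdot\|_p$.

For a polynomial $P$, the homogeneous part of degree $m$ is $P_m$ or $[P]_m$, and $P_{<m}$ is the sum of the lower parts. Unless stated otherwise, the positive constants $c,C,\eta$ depend only on $s,d,K,\mathcal X$ and the number $L$ below.

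**Dynamics modeling.** For $L\ge1$, let $\mathcal F_L$ be the set of pairs $(T,\lambda)$ satisfying the following assumption.

**Assumption 2.1.**

(a) The map $T:\mathcal X\to\mathbb R^d$ has $\|T\|_{C^s}\le L$, and $B(T(x),1/L)\subset K$ for all $x\in K$.

(b) It has a fixed point $x_*\in K$ with $|T^j(x)-x_*|\le Le^{-j/L}$ for all $x\in K$ and $j\ge0$. The matrix $A=DT(x_*)$ has spectral radius $\rho\le e^{-1/L}$.

(c) The eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$ are at least $1/L$ apart. The number $\lambda$ is one of them, $|\lambda|\ge1/L$, and
$$|\lambda-\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}|\ge1/L\quad\text{for all multi-indices with }2\le|\alpha|\le\ell.$$

(d) The spread $\nu=\ln|\lambda|/\ln\rho$ is at most $s-1/L$.

*Remark 2.2.* The assumption only quantifies qualitative conditions. Suppose a $C^s$ map sends $K$ into its interior and all orbits in $K$ converge to a fixed point with $\rho<1$. If the eigenvalues are distinct, $\lambda\ne0$ is nonresonant and $\nu<s$, then the pair lies in $\mathcal F_L$ for large $L$. The map need not be invertible.

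**Definition 2.3.** A *principal eigenfunction* is a continuous solution $\phi:K\to\mathbb C$ of (1.1) such that $\phi(x_*+y)=P(y)+O(|y|^s)$ for a polynomial $P$ of degree at most $\ell$ with $P_1\ne0$.

Every $C^s$ solution with $\nabla\phi(x_*)\neq0$ is of this form.

**Snapshot data.** For a known $\sigma\in[0,1]$, we observe
$$Y_i=T(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent standard Gaussian vectors. With *random snapshots*, the $X_i$ are independent and uniform on $\mathcal X$, and independent of the noise. With *designed snapshots*, the learner picks $X_i\in\mathcal X$ after seeing the earlier data.

To specify which mode is wanted, the learner receives a label $\lambda_0$ with $|\lambda_0-\lambda|\le1/(4L)$. Our lower bounds allow $\lambda_0=\lambda$. The resolution of random snapshots is
$$h_n=\max\big\{(\sigma^2/n)^{1/(2s+d)},\ n^{-1/d}\big\}.$$

## 3 Auxiliary quantities

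### 3.1 Distance for $\phi$

Eigenfunctions are defined up to scale. For nonzero $f,g$ and $p\in[1,\infty]$, we therefore use
$$\mathrm d_p(f,g)=\min_{|z|=1}\left\|\frac{zf}{\|f\|_p}-\frac{g}{\|g\|_p}\right\|_p .$$
This is a pseudometric bounded by $2$. The triangle inequality gives
$$\inf_{z\in\mathbb C}\frac{\|zf-g\|_p}{\|g\|_p}\le \mathrm d_p(f,g)\le2\inf_{z\in\mathbb C}\frac{\|zf-g\|_p}{\|g\|_p}. \tag{3.1}$$

### 3.2 Formal eigenfunction

Let $G$ be the Taylor polynomial of degree $\ell$ of $y\mapsto T(x_*+y)-x_*$. Matching terms in (1.1) gives $P_0=0$ and
$$P_1\circ A=\lambda P_1,\qquad \lambda P_m-P_m\circ A=[P_{<m}\circ G]_m,\quad 2\le m\le\ell. \tag{3.2}$$
On homogeneous polynomials of degree $m$, composition with $A$ has eigenvalues $\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}$ with $|\alpha|=m$. By Assumption 2.1(c) and Cramer's rule, the operator acting on $P_m$ in (3.2) has an inverse of norm at most $C$. Thus (3.2) determines $P$ up to scale. We normalize it by $|\nabla P(0)|=1$, so its coefficients are bounded by $C$. The equation for $P_m$ involves only the parts $G_1,\dots,G_m$ of $G$.

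### 3.3 Error profile

A *local model* is a measurable family $(Q_x)_{x\in K}$ of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $\ell$. Its *error profile* at a small resolution $h$ is
$$\mathcal E(r)=h^s+\sup\big\{|Q_x(y)-T(y)|:\ x\in K,\ |x-x_*|\le r,\ |y-x|\le h\big\}.$$
The profile is nondecreasing, and it equals a constant $\mathcal E(\infty)$ for $r\ge\operatorname{diam}K$. It records where the errors occur, which a uniform bound would not.

## 4 Identifiability

For diffeomorphisms, the existence and uniqueness below are due to Kvalheim and Revzen [9, Theorem 1]. We need constants that are uniform over $\mathcal F_L$, so a short proof is included in Section B.2.

**Theorem 4.1.** *Each $(T,\lambda)\in\mathcal F_L$ has a principal eigenfunction, unique up to scale, given by*
$$\phi(x)=\lim_{j\to\infty}\lambda^{-j}P\big(T^j(x)-x_*\big). \tag{4.1}$$
*It satisfies $c\le\|\phi\|_p\le C$ for all $p$, and it is $C^1$ in the interior of $K$. On $K$ and on its interior, respectively,*
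$$|\phi(x)-P(x-x_*)|\le C|x-x_*|^s,\qquad |\nabla\phi(x)-\nabla P(x-x_*)|\le C|x-x_*|^{s-1}. \tag{4.2}$$

*Remark 4.2.* The condition $\nu<s$ cannot be dropped, as is also shown in [9]. If $T(x)=(\rho x_1,\rho^\nu x_2)$ with $\nu\ge s$, then $x_2+z|x_1|^\nu$ is a principal eigenfunction for every $z$.

## 5 A lower bound at every system

Let $L'\ge L$ be a sufficiently large constant. For $(T,\lambda)\in\mathcal F_L$ and $\epsilon\in(0,1]$, define
$$\mathcal N_\epsilon(T)=\big\{T':\ (T',\lambda)\in\mathcal F_{L'},\ \|T'-T\|_{C^s}\le\epsilon,\ T'=T\text{ on some neighborhood of }x_*\big\}.$$
All these maps have the same fixed point, the same derivatives there, and the same spread. We write $\phi'$ for the eigenfunction of $T'$.

**Theorem 5.1.** *For every $(T,\lambda)\in\mathcal F_L$ and $\epsilon\in(0,1]$, there is $c=c(T,\epsilon)>0$ such that, with random snapshots, for all $p\in[1,\infty]$ and all large $n$,*
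$$\inf_{\hat\phi}\ \sup_{T'\in\mathcal N_\epsilon(T)}\mathbb E_{T'}\,\mathrm d_p(\hat\phi,\phi')\ge c\,h_n^{s-\nu}.$$

*Proof.* Take $T'$ from Proposition 5.2 below with $h=c_0h_n$, where $c_0$ is a small constant. If $h_n=n^{-1/d}$, some $X_i$ falls in $B(x_*,h)$ with probability at most $Cnh^d\le1/2$. Otherwise, the Kullback–Leibler divergence between the two data laws is at most $Cnh^{2s+d}/\sigma^2\le1/2$. In both cases their total variation distance is at most $1/2$. By Le Cam's argument [20], the risks at $T$ and $T'$ sum to at least $\mathrm d_p(\phi,\phi')/2$. ∎

The construction of $T'$ is given in Section B.3.

**Proposition 5.2.** *For every $(T,\lambda)\in\mathcal F_L$ and $\epsilon\in(0,1]$, and every sufficiently small $h$, there is $T'\in\mathcal N_\epsilon(T)$ such that, for all $p$,*
$$|T'-T|\le h^s\,\mathbf 1_{B(x_*,h)}\qquad\text{and}\qquad \mathrm d_p(\phi,\phi')\ge c(T,\epsilon)\,h^{s-\nu}.$$

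*Remark 5.3.* The residual $\phi'\circ T-\lambda\phi'$ is $O(h^s)$ and vanishes outside $B(x_*,h)$. Yet $\phi'$ is wrong by order $h^{s-\nu}$ on a set of fixed volume. A small residual in (1.1) therefore does not certify a comparably small error.

## 6 Convergence rate with random snapshots

The estimator stops the limit (4.1) when the orbits reach the resolution of the data.

**Algorithm 1.** The input is a local model $(Q_x)$, a resolution $h$ and the label $\lambda_0$.

1. Put $\hat T(x)=Q_x(x)$. Apply $\hat T$ to a chosen point of $K$ a total of $\lceil\ln^2(1/h)\rceil$ times, and call the result $\hat x$.
2. Put $\hat G(y)=Q_{\hat x}(\hat x+y)-Q_{\hat x}(\hat x)$ and $\hat A=D\hat G(0)$. Let $\hat\rho$ be the spectral radius of $\hat A$, and let $\hat\lambda$ be its eigenvalue nearest to $\lambda_0$.
3. Solve (3.2) with $(\hat G,\hat A,\hat\lambda)$ in place of $(G,A,\lambda)$ to obtain $\hat P\ne0$.
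4. With $k=\lceil\ln h/\ln\hat\rho\rceil$, return $\hat\phi(x)=\hat P\big(\hat T^k(x)-\hat x\big)$.

If a step is undefined or the output vanishes almost everywhere, return the constant $1$.

**Theorem 6.1.** *Run Algorithm 1 with $h=h_n$ and the local model of Lemma 6.3. With random snapshots, for all $(T,\lambda)\in\mathcal F_L$ and $p\in[1,\infty]$,*
$$\mathbb E\,\mathrm d_p(\hat\phi,\phi)\le C\,h_n^{s-\nu}.$$

Applied with $L'$, this matches Theorem 5.1. Since $h_n^{s-m}$ is the pointwise rate for an $m$-th derivative [18], learning an eigenfunction costs as much as learning a derivative of real order $\nu$. The proof combines two results that are stated after it.

*Proof.* We may assume $h\le\eta$, because $\mathrm d_p\le2$. Let $\Omega=\{\mathcal E(\infty)\le\eta h^t\}$. Lemma 6.3 with large $q$ and Markov's inequality give
$$\mathbb P(\Omega^c)\le C_qh^{(s-t)q-d}\le Ch^s. \tag{6.1}$$
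On $\Omega$, Proposition 6.2 applies. Lemma 6.3 with $q=2d$ gives $\mathbb E\,\mathcal E(2^ih)\le C2^{i/2}h^s$. Since $\nu\ge1$,
$$\mathbb E\,\mathrm d_p(\hat\phi,\phi)\le Ch^s+Ch^{s-\nu}\sum_{i\ge0}2^{-i(\nu-1/2)}\le Ch^{s-\nu}.\qquad∎$$

The next two results are proved in Sections B.4 and B.5.

**Proposition 6.2.** *There are $\eta,C$ with the following property. If $(T,\lambda)\in\mathcal F_L$, $h\le\eta$, and $\mathcal E(r)\le\eta r^t$ for all $r\ge h$, then the output of Algorithm 1 satisfies*
$$\mathrm d_p(\hat\phi,\phi)\le C\sum_{i\ge0}(2^ih)^{-\nu}\,\mathcal E(2^ih).$$

**Lemma 6.3.** *Let $h=h_n\le\eta$. From $n$ random snapshots one can compute a local model with $\mathbb E\,\mathcal E(r)^q\le C_q(r/h)^dh^{sq}$ for all $q\ge1$ and $r\ge h$.*

**Corollary 6.4.** *Let $(T,\lambda),(T',\lambda')\in\mathcal F_L$ have spreads at most $\nu<s$. If $|\lambda-\lambda'|\le1/(4L)$ and $\sup_{\mathcal X}|T-T'|\le\varepsilon$, then $\mathrm d_p(\phi,\phi')\le C\varepsilon^{1-\nu/s}$. The exponent cannot be improved.*

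*Proof.* It suffices to consider small $\varepsilon$. Let $h=\varepsilon^{1/s}$, and let $Q_x$ be the Taylor polynomial of $T$ at $x$. This model has profile at most $Ch^s$ for both maps. By Proposition 6.2, one function $\hat\phi$ is within $Ch^{s-\nu}$ of both $\phi$ and $\phi'$. Sharpness follows from Proposition 5.2. ∎

## 7 Convergence rate with design

Adaptive sampling does not improve the rate of Hölder regression [2]. It helps here because Proposition 6.2 weights errors near $x_*$ most heavily. Put
$$\nu_*=\frac{sd}{2s+d},\qquad R_n(\nu)=\begin{cases}n^{-(s-\nu)/(2s)},&\nu>\nu_*,\\[2pt] (\ln n/n)^{s/(2s+d)},&\nu\le\nu_*.\end{cases}$$
The following theorem is proved in Section B.6.

**Theorem 7.1.** *Fix $\sigma\in(0,1]$ and consider designed snapshots.*

(a) *One procedure, which does not depend on $\nu$, satisfies $\mathbb E\,\mathrm d_\infty(\hat\phi,\phi)\le C_\nu R_n(\nu)$ for all $n\ge2$ and all $(T,\lambda)\in\mathcal F_L$ with $\nu\ne\nu_*$. For $\nu=\nu_*$, the bound holds up to a power of $\ln n$.*

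(b) *For every $(T,\lambda)\in\mathcal F_L$ and $\epsilon\in(0,1]$, and all large $n$, every procedure satisfies*
$$\sup_{T'\in\mathcal N_\epsilon(T)}\mathbb E_{T'}\,\mathrm d_\infty(\hat\phi,\phi')\ge c(T,\epsilon,\sigma)\,R_n(\nu).$$

*Remark 7.2.* For $\nu>\nu_*$, design removes the dimension from the exponent. For $\nu<\nu_*$, it removes the ill-posedness, and $\phi$ is learned at the sup-norm rate of $T$ itself.

## 8 Vector fields at a fixed sampling interval

Now let $T$ be the time-one map of $\dot x=v(x)$. Any fixed sampling interval reduces to this case by rescaling time. The target is $v$.

**Assumption 8.1.** The field $v$ has $C^s$ norm at most $L$ on $\mathbb R^d$, and $(T,\lambda_i)\in\mathcal F_L$ for every eigenvalue $\lambda_i$ of $A$. Moreover, $v(x_*)=0$, and the eigenvalues of $Dv(x_*)$ have imaginary parts in $[-\pi+1/L,\pi-1/L]$.

The last condition rules out aliasing of the linear part. In this section, $\nu$ is the largest spread. It equals the *stiffness ratio*, the fastest decay rate of $Dv(x_*)$ divided by the slowest, and does not depend on the sampling interval. See Section B.7 for the proof of the next result.

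**Theorem 8.2.** *Consider random snapshots.*

(a) *There is an estimator such that $\mathbb E\|\hat v-v\|_\infty\le C_\nu h_n^{s-\nu}$ under Assumption 8.1 whenever $\nu>1$. For $\nu=1$, its risk is at most $C_\kappa h_n^{s-1-\kappa}$ for every $\kappa>0$.*

(b) *Let $d\ge2$, let $K=B(0,1)$, and let $\nu\in(1,s)$ be a non-integer. For large $L$ and $n$, every estimator has $\mathbb E\|\hat v-v\|_1\ge c_\nu h_n^{s-\nu}$ for some field with stiffness ratio $\nu$ satisfying Assumption 8.1.*

(c) *If $d\ge2$ and $\nu\ge s$, there are two different locally $C^s$ fields with a globally stable equilibrium, stiffness ratio $\nu$, and the same time-one map.*

## 9 Discussion on potential future works

### 9.1 Boundary cases

Our bounds leave a logarithmic gap at $\nu=\nu_*$ in Theorem 7.1. We do not claim the exact rate for vector fields with an integer stiffness ratio. Repeated eigenvalues are also excluded, and the estimators use the smoothness $s$.

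### 9.2 Other data and other attractors

We assume that the initial state of each pair is recorded exactly. Noise in both states, and data from long trajectories, require further work. Principal eigenfunctions also exist for stable limit cycles [9], and our arguments do not cover that case.

## 10 Concluding remarks

The spectral spread was known to decide whether a principal Koopman eigenfunction is unique. We have shown that it also gives the number of derivatives lost in learning that eigenfunction from random snapshots. The same number determines the gain from designing the snapshots and the cost of recovering a vector field at a fixed sampling interval.

## A Related works

In one dimension, (1.1) is Schröder's equation, and the limit (4.1) goes back to Koenigs [7]. Sternberg [17] proved smooth linearization of nonresonant contractions, and Lan and Mezić [10] extended linearizations to the basin. Kvalheim and Revzen [9] obtained existence and uniqueness of individual eigenfunctions under the spread condition, together with the form of (4.1) that we use. Continuing a locally learned eigenfunction to the basin is also the theme of [14].

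The closest quantitative result known to us is that of Cheng, Coache and Jaimungal [3, Section 6]. They consider a one-dimensional Schröder equation whose solution is concave with a Lipschitz derivative. They show that an error $\varepsilon$ in the map causes an error $O(\sqrt\varepsilon)$ in the solution. Their technique is to iterate the equation a logarithmic number of times and then use smoothness at the fixed point, and Proposition 6.2 uses the same truncation. Corollary 6.4 recovers their exponent for $s=2$ and $\nu=1$.

Among statistical results, Kostic et al. [8] bound eigenvalue and eigenfunction errors for reversible stochastic dynamics. Fassler et al. [5] give finite-data bounds for the Galerkin approximation computed by extended dynamic mode decomposition. Colbrook et al. [4] prove impossibility results for learning Koopman spectra by constructing adversarial systems. The bounds in [1, 11] concern principal eigenfunctions, but take the vector field as given.

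For differential equations, Schötz [15] and Schötz and Siebel [16] obtain minimax rates in which the error contains the term $\Delta t^s$, where $\Delta t$ is the sampling interval. That term does not decrease with $n$. Their proof conjugates a flow by a periodic change of variables, and Section B.7 adapts this idea to a stable equilibrium. That a smooth contraction determines its generator is classical in one dimension [19], and is closely tied to the uniqueness of linearization in [9]. The contribution of Theorem 8.2 is the rate.

## B Proofs

Throughout, we translate coordinates so that $x_*=0$. Assumption 2.1 then gives $B(0,1/L)\subset K$, $\rho\ge1/L$ and $|\lambda|=\rho^\nu$.

### B.1 A technical lemma on approximate orbits

**Lemma B.1.** *There are $\eta,C$ such that the following hold for $(T,\lambda)\in\mathcal F_L$.*

(a) *For any matrices $A_i$, we have $\|A_{j-1}\cdots A_0\|\le C\rho^j\exp\big(C\sum_{i<j}\|A_i-A\|\big)$.*

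(b) *Let $0\le h\le\eta$ and $x_0\in K$, and suppose $|x_{j+1}-T(x_j)|\le\eta\max\{|x_j|,h\}^t$ for each $j$. Then each segment $[T(x_j),x_{j+1}]$ lies in the interior of $K$, and $|x_j|\le C(\rho^j+h^t)$.*

(c) *For $x\in K$, we have $\|DT^j(x)\|\le C\rho^j$ and $|T^j(x)|\le C\rho^j|x|$.*

*Proof.* **(a)** Lagrange's formula
$$A^j=\sum_i\lambda_i^j\prod_{m\ne i}\frac{A-\lambda_mI}{\lambda_i-\lambda_m}$$
gives $\|A^j\|\le C\rho^j$. Hence the norm $|x|_A=\sup_{j\ge0}\rho^{-j}|A^jx|$ satisfies $|x|\le|x|_A\le C|x|$ and $|Ax|_A\le\rho|x|_A$. In the induced operator norm, $A_i$ has norm at most $\rho(1+C\|A_i-A\|)$. Multiplying these bounds proves the claim.

**(b)** For small $\eta$, each error is at most $1/(2L)$. The statement about segments then follows inductively from Assumption 2.1(a).

Since $|T(x)-Ax|\le C|x|^{1+\gamma}$ on $K$, the numbers $u_j=|x_j|_A$ satisfy
$$u_{j+1}\le\rho u_j+C_1u_j^{1+\gamma}+C_1h^t, \tag{B.1}$$
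where $C_1$ does not depend on $\eta\le1$. Put $\bar\rho=\rho^{1/(1+\gamma/2)}\in(\rho,1)$, and define $r_0$ by $\rho+C_1r_0^\gamma=\bar\rho$.

By Assumption 2.1(b), there is $j_0\le C$ with $|T^{j_0}(x_0)|_A\le r_0/2$. As $T$ is Lipschitz, $|x_{j_0}-T^{j_0}(x_0)|_A\le C\eta$. Choose $\eta$ so small that $u_{j_0}\le r_0$ and $C_1h^t\le(1-\bar\rho)r_0$. By induction, for $j\ge j_0$ we have $u_j\le r_0$ and $u_{j+1}\le\bar\rho u_j+C_1h^t$. Thus $u_j\le C(\bar\rho^j+h^t)$ for all $j$.

Substituting this into the middle term of (B.1) gives
$$u_{j+1}\le\rho u_j+C\bar\rho^{(1+\gamma)j}+Ch^t.$$
Since $\bar\rho^{1+\gamma}/\rho\le1-c$, summing the recursion yields $u_j\le C(\rho^j+h^t)$.

**(c)** Part (b) with $h=0$ gives $|T^j(x)|\le C\rho^j$. Hence $\|DT(T^i(x))-A\|\le C\rho^{\gamma i}$, and (a) bounds $DT^j$. For $|x|\le1/L$, integrating along $[0,x]$ gives the last claim. For larger $|x|$, it follows from $|T^j(x)|\le C\rho^j$. ∎

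### B.2 Proof of Theorem 4.1

The function $R=P\circ T-\lambda P$ has $\|R\|_{C^s}\le C$. By (3.2), its Taylor polynomial of degree $\ell$ at $0$ vanishes. Therefore $|R(x)|\le C|x|^s$ and $|\nabla R(x)|\le C|x|^{s-1}$. We have
$$\lambda^{-j}P\circ T^j=P+\sum_{i<j}\lambda^{-i-1}R\circ T^i.$$
By Lemma B.1(c), the $i$-th summand is bounded by $C\rho^{(s-\nu)i}|x|^s$, and its gradient by $C\rho^{(s-\nu)i}|x|^{s-1}$. Since $s-\nu\ge1/L$, the limit (4.1) exists and satisfies (4.2). It solves (1.1) by shifting the index.

The upper bound on $\|\phi\|_p$ follows from (4.2). The lower bound follows from $\phi=P_1+O(|x|^{1+\gamma})$ on a ball of small constant radius.

For uniqueness, the polynomial of any principal eigenfunction solves (3.2). After rescaling, the difference $f$ of two principal eigenfunctions is therefore $O(|x|^s)$. Then $|f|=|\lambda|^{-j}|f\circ T^j|=O(\rho^{(s-\nu)j})$, so $f=0$. ∎

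### B.3 Proof of Proposition 5.2

In this proof, constants other than $L'$ may depend on $T$ and $\epsilon$.

**Step 1: a clock along orbits.** Let $\mu$ be an eigenvalue with $|\mu|=\rho$. Its spread is $1$, and it is at distance at least $\rho-\rho^2$ from every product of two or more eigenvalues. Theorem 4.1 therefore gives an eigenfunction $\psi$ for $\mu$. Its linear part $\psi_1$ satisfies
$$|\psi(y)-\psi_1(y)|\le C|y|^{1+\gamma}. \tag{B.2}$$

Choose a real unit vector $\mathbf u$ with $P_1(\mathbf u)\ne0$. Fix an open ball $U$ about $0$ so small that
$$|\partial_{\mathbf u}\phi-P_1(\mathbf u)|\le\tfrac12|P_1(\mathbf u)|\quad\text{on a neighborhood of }\overline U\cup T(\overline U). \tag{B.3}$$
Let $a>0$ be a value taken by $|\psi|$ in $U$. Define $\tau:K\to(-\infty,\infty]$ by $|\psi|=a\rho^\tau$. Then $\tau\circ T=\tau+1$. Put
$$S_1=\{x\in K:|\tau(x)|\le0.1\},\qquad S_0=\{x\in K:|\tau(x)-0.5|\le0.1\}.$$
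By the intermediate value theorem, both sets contain nonempty open subsets of $U$. By (B.3), $\phi$ does not vanish identically on such a subset. Hence $\int_{S_0}|\phi|>0$.

**Step 2: the perturbation.** Take $M\ge1$ with $|T^j|\le M\rho^j$ on $K$. Let $k$ be the least integer with $2M\rho^k\le h$, and put $\delta=\rho^k$, so that $\delta\asymp h$.

Choose smooth $[0,1]$-valued functions $\beta$ and $\chi$. The first equals $1$ on $[-0.2,0.2]$ and vanishes outside $[-0.3,0.3]$. The second equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. For $\theta\in(0,1]$, define
$$F(y)=\beta\Big(\log_\rho\frac{|\psi_1(y)|}{a}\Big)\chi(y/M),\qquad T'(y)=T(y)+\theta\delta^sF(y/\delta)\,\mathbf u.$$
The function $F$ is smooth, has compact support, vanishes near $0$, and does not depend on $h$. Thus $|T'-T|\le h^s\mathbf 1_{B(0,h)}$ and $\|T'-T\|_{C^s}\le C\theta$. Fix $\theta$ so that the latter is at most $\epsilon$.

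On the support of $T'-T$ we have $|y|\ge c\delta$. Since $t<s$, it follows that $|T'(y)-T(y)|\le\eta|y|^t$ for small $h$. Lemma B.1(b), with its parameter $h$ set to $0$, now verifies Assumption 2.1(b) for $T'$ with a constant $L'$ independent of $T$ and $\epsilon$. The other conditions are immediate, so $T'\in\mathcal N_\epsilon(T)$.

By (B.2), for small $h$ we have
$$T'(y)\ne T(y)\ \Longrightarrow\ |\tau(y)-k|<0.35, \tag{B.4}$$
$$|y|\le M\delta,\ \ |\tau(y)-k|\le0.1\ \Longrightarrow\ T'(y)=T(y)+\theta\delta^s\mathbf u. \tag{B.5}$$

**Step 3: the eigenfunctions.** Both eigenfunctions are given by (4.1) with the same $P$. Along an orbit that starts in $S_0$, the clock $\tau$ stays at distance at least $0.4$ from the integers. By (B.4), this orbit is the same under $T$ and $T'$. Hence $\phi'=\phi$ on $S_0$.

For $x\in S_1$, the two orbits agree up to time $k$. By (B.5), the next point of the $T'$-orbit is $y=T^{k+1}(x)+\theta\delta^s\mathbf u$. Since $\delta^s=o(\delta)$, we have $\tau(y)>k+0.5$. By (B.4), the orbit follows $T$ from then on. Thus $\phi'(x)=\lambda^{-k-1}\phi(y)$, and (B.3) gives
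$$|\phi'(x)-\phi(x)|=|\lambda|^{-k-1}\big|\phi(y)-\phi(T^{k+1}(x))\big|\ge c\,\delta^{s-\nu}.$$

For any $z\in\mathbb C$, integrating over $S_0$ and over $S_1$ yields
$$\|z\phi-\phi'\|_1\ge\max\big\{c|1-z|,\ c\,\delta^{s-\nu}-C|1-z|\big\}\ge c'\delta^{s-\nu}. \tag{B.6}$$
The result follows from Hölder's inequality, (3.1) and $\|\phi'\|_p\le C$. ∎

### B.4 Proof of Proposition 6.2

Write $E=\mathcal E(h)$, so that $h^s\le E\le\eta h^t$. Every $\hat T$-orbit starting in $K$ satisfies the hypothesis of Lemma B.1(b).

**Step 1: the fixed point.** By that lemma, the orbit in the first step of Algorithm 1 stays in $B(0,h)$ after $C\ln(1/h)$ iterations. On this ball, for small $\eta$,
$$|\hat T(x)|_A\le\tfrac{1+\rho}2|x|_A+CE.$$
The number of remaining iterations is of order $\ln^2(1/h)$. Hence $|\hat x|\le h$ and $|\hat x|\le h^s+CE\le CE$.

**Step 2: the polynomial.** For $|y|\le h$,
$$|\hat G(y)-G(y)|\le2E+|T(\hat x+y)-T(y)|+|T(\hat x)|+|T(y)-G(y)|\le CE.$$
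By rescaling and equivalence of norms on polynomials of degree at most $\ell$,
$$\|\hat G_m-G_m\|\le CEh^{-m}\le C\eta,\qquad 1\le m\le\ell. \tag{B.7}$$

The eigenvalues of $A$ are separated, so they and their spectral projections are Lipschitz functions of the matrix on a neighborhood of constant size. Rescaling $\hat P$ does not change the loss. We may therefore assume
$$|\hat\rho-\rho|+|\hat\lambda-\lambda|+\|\hat P_1-P_1\|\le CE/h.$$

By Section 3.2, $P_m$ is a Lipschitz function of $(\lambda,G_1,\dots,G_m,P_1,\dots,P_{m-1})$, again on a neighborhood of constant size. Induction and (B.7) give $\|\hat P_m-P_m\|\le CEh^{-m}$. Together with Step 1 and (4.2), this shows that for any constant $C_2$ there is $C$ with
$$|\hat P(y-\hat x)-\phi(y)|\le CE\quad\text{for }y\in K,\ |y|\le C_2h. \tag{B.8}$$

Moreover, $k\le C\ln(1/h)$, so $k|\ln\hat\rho-\ln\rho|\le Ch^{t-1}\ln(1/h)\le C$. Hence $\rho^k\asymp\hat\rho^k\asymp h$.

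**Step 3: telescoping.** Fix $x\in K$ and put $x_j=\hat T^j(x)$. By Lemma B.1(b), there is a constant $C_3$ such that $\max\{|x_j|,h\}\le C_3\rho^j$ for $j\le k$. The gradient of $\phi$ is bounded on the segment $[T(x_j),x_{j+1}]$. Therefore
$$|\phi(x_{j+1})-\lambda\phi(x_j)|=\big|\phi(\hat T(x_j))-\phi(T(x_j))\big|\le C\,\mathcal E(C_3\rho^j).$$
Multiply by $|\lambda|^{-j-1}$, sum over $j<k$, and apply (B.8) at $y=x_k$. This gives
$$|\lambda^{-k}\hat\phi(x)-\phi(x)|\le C\sum_{j=0}^k\rho^{-\nu j}\,\mathcal E(C_3\rho^j).$$
Round each $C_3\rho^j$ up to a number $2^ih$. Each $i$ occurs at most $C$ times, because $\rho\le e^{-1/L}$. The claim now follows from (3.1) and $\|\phi\|_p\ge c$. ∎

### B.5 Proof of Lemma 6.3

Fix nodes $\zeta_1,\dots,\zeta_{N_0}\in B(0,1/2)$ at which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. For a small constant $c_1\le1/2$, the interpolation matrix keeps a bounded inverse when evaluation at $\zeta_a$ is replaced by any average over $B(\zeta_a,c_1)$.

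Suppose $B(z,2r)\subset\mathcal X$, and let $\pi_a$ be a probability measure on $B(z+r\zeta_a,c_1r)$. Given vectors $y_a$, let $Q$ be the polynomial map with $\int Q\,d\pi_a=y_a$ for all $a$. Comparison with the Taylor polynomial of $T$ at $z$ gives
$$\sup_{B(z,2r)}|Q-T|\le C\Big(r^s+\max_a\Big|y_a-\int T\,d\pi_a\Big|\Big). \tag{B.9}$$

Let $\mathcal Z$ be a maximal $h$-separated subset of $K$. For $z\in\mathcal Z$, let $i_z$ be the least $i\ge0$ at which $r=2^ih$ meets one of the following conditions, checked in this order.

- The ball $B(z,2r)$ is not contained in $\mathcal X$. We then set $Q^z=0$.
- Each ball $B(z+r\zeta_a,c_1r)$ contains at least $nh^d$ design points. We then let $\pi_a$ be their empirical measure and $y_a$ their mean response, and define $Q^z$ as above.

In the first case $r\ge c$, so the error of $Q^z$ is at most $L\le Cr^s$. In the second case, conditionally on the design, $y_a-\int T\,d\pi_a$ is a centered Gaussian vector with coordinate variance at most $\sigma^2/(nh^d)\le h^{2s}$. In both cases,
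$$\sup_{B(z,2h)}|Q^z-T|\le Ch^s\big(2^{s\,i_z}+W_z\big),\qquad \mathbb E\,W_z^q\le C_q.$$

At level $i$, each count is binomial with mean at least $c2^{id}nh^d$, and $nh^d\ge1$. Chernoff's bound gives $\mathbb P(i_z>i)\le C\exp(-c2^{id})$. The displayed error therefore has $q$-th moment at most $C_qh^{sq}$.

Set $Q_x=Q^z$ for the point $z\in\mathcal Z$ nearest to $x$, so that $B(x,h)\subset B(z,2h)$. At most $C(r/h)^d$ points of $\mathcal Z$ contribute to $\mathcal E(r)$. Bounding the maximum of the $q$-th powers by their sum completes the proof. ∎

### B.6 Proof of Theorem 7.1

**(a)** Put $h=n^{-1/(2s)}$. We may assume that $n$ is large.

*Step 1: locating the fixed point.* Let $m=\lceil\ln^2n\rceil$ and $z_0\in K$. For $j<m$, let $z_{j+1}$ be the mean of $\lfloor n/(2m)\rfloor$ responses at $z_j$. If some $z_j$ leaves $K$, return the constant $1$.

With probability at least $1-C/n$, every error $|z_{j+1}-T(z_j)|$ is at most $Ch^s\ln^2n\le\eta h^t$. Lemma B.1(b) then gives $|z_m|\le h$. We condition on this event.

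*Step 2: a graded design.* Put $r_i=2^ih$, and let $I$ be the least index with $r_I\ge\operatorname{diam}K$. For $0\le i\le I$ and a constant $C_0\ge1$, define
$$K_i=K\cap B(z_m,2r_i),\qquad a_i=(1+i)\big(1+\min\{i,I-i\}\big)^2,\qquad b_i=C_0h\,(2^{id}a_i)^{1/(2s+d)}.$$
Then $K_I=K$, $b_i\ge h$, and $\max_ib_i\to0$.

Take a maximal $b_i$-separated subset of $K_i$. For each of its points $z$, query every node $z+b_i\zeta_a$ exactly $\lceil(1+i)b_i^{-2s}\rceil$ times, and interpolate the mean responses. The number of queries at level $i$ is at most
$$C(1+i)b_i^{-2s}\big(1+(r_i/b_i)^d\big)\le CC_0^{-2s}\,n\Big[(1+i)2^{-2i\nu_*}+\big(1+\min\{i,I-i\}\big)^{-2}\Big].$$
The total is at most $n/2$ when $C_0$ is large.

For $x\in K$, take the least $i$ with $x\in K_i$, and let $Q_x$ be the polynomial of the nearest net point at that level. Run Algorithm 1 with this model and resolution $h$.

*Step 3: the error.* Let $\epsilon_i$ be the largest error of a level-$i$ polynomial on its ball $B(z,2b_i)$. By (B.9),
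$$\epsilon_i\le Cb_i^s\big(1+W_i/\sqrt{1+i}\big),$$
where $W_i$ is the largest norm among at most $C2^{id}$ standard Gaussian vectors. Hence
$$\mathbb E\,\epsilon_i\le Cb_i^s\le Ch^s2^{i\nu_*}a_i^{s/(2s+d)}.$$
Since $K\cap B(0,r_i)\subset K_i$, we have $\mathcal E(r_i)\le h^s+\sum_{j\le\min\{i,I\}}\epsilon_j$.

With probability at least $1-C/n$, all $W_i$ are at most $C\sqrt{\ln n}$. On that event, for $h\le r\le\operatorname{diam}K$,
$$\mathcal E(r)\le Ch^s(r/h)^{\nu_*}\ln^2n\le Ch^{s-\max\{t,\nu_*\}}(\ln^2n)\,r^t\le\eta r^t.$$
Thus Proposition 6.2 applies. Exchanging the order of summation gives
$$\mathbb E\,\mathrm d_\infty(\hat\phi,\phi)\le\frac Cn+Ch^{s-\nu}\sum_{i=0}^I2^{i(\nu_*-\nu)}a_i^{s/(2s+d)}.$$

If $\nu>\nu_*$, the sum is bounded because $a_i\le(1+i)^3$. If $\nu<\nu_*$, use $a_i\le(1+I)(1+I-i)^2$ and $2^I\asymp1/h$. The risk is then at most
$$C_\nu h^{s-\nu_*}(\ln n)^{s/(2s+d)}=C_\nu(\ln n/n)^{s/(2s+d)}.$$
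If $\nu=\nu_*$, the sum is at most a power of $\ln n$.

**(b)** For the pair in Proposition 5.2, the chain rule bounds the Kullback–Leibler divergence under any adaptive design by $nh^{2s}/(2\sigma^2)$. With $h=(\sigma^2/n)^{1/(2s)}$, Le Cam's argument gives the lower bound $cn^{-(s-\nu)/(2s)}$.

For the other bound, we use the objects of Section B.3. Fix a closed ball in the interior of $S_1\cap U$. For small $\delta$, place $N\asymp\delta^{-d}$ disjoint balls $B(y_j,2\delta)$ inside it. For $\omega\in\{0,1\}^N$, put
$$T_\omega(x)=T(x)+\theta\delta^s\sum_j\omega_j\,\chi\big((x-y_j)/\delta\big)\,\mathbf u.$$
As in Section B.3, $T_\omega\in\mathcal N_\epsilon(T)$ for small fixed $\theta$ and all small $\delta$.

An orbit is never perturbed once $\tau>0.1$. Hence $\phi_\omega=\phi$ on $S_0$, and
$$\phi_\omega(x)=\lambda^{-1}\phi\big(T(x)+\omega_j\theta\delta^s\mathbf u\big)\quad\text{on }B(y_j,\delta).$$
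By (B.3) and the argument for (B.6), we have $\mathrm d_\infty(\phi_\omega,\phi_{\omega'})\ge c_2\delta^s$ whenever $\omega\ne\omega'$.

Suppose a procedure has risk at most $c_2\delta^s/8$ at every $T_\omega$. By Markov's inequality, the index $\hat\omega$ of the nearest eigenfunction equals $\omega$ with probability at least $3/4$.

Let $\omega^j$ be $\omega$ with its $j$-th bit flipped, and average over uniform $\omega$ and $j$. The average of $\mathbb P_{\omega^j}(\hat\omega=\omega)$ equals that of $\mathbb P_\omega(\hat\omega=\omega^j)$, which is at most $1/N$. If $n_j$ counts the queries in $B(y_j,2\delta)$, then
$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^j})\le\frac{\delta^{2s}}{2\sigma^2}\,\mathbb E_\omega n_j,\qquad \sum_jn_j\le n.$$
Apply the data-processing inequality to the event $\{\hat\omega=\omega\}$, as in [6], and use convexity of the divergence. This gives
$$\tfrac34\ln N-\ln2\le\frac{n\delta^{2s}}{2\sigma^2N}\le Cn\delta^{2s+d}.$$
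For large $n$, this fails when $\delta$ is a small multiple of $(\ln n/n)^{1/(2s+d)}$. ∎

### B.7 Proof of Theorem 8.2

**(a)** A vector field is invariant under its own flow, so
$$v(T(x))=DT(x)\,v(x). \tag{B.10}$$
Let $V$ be the Taylor polynomial of $v$ of degree $\ell$. Its linear part is the principal logarithm of $A$. For $2\le m\le\ell$, equation (B.10) gives
$$V_m\circ A-AV_m=\big[DG\cdot V_{<m}-V_{<m}\circ G\big]_m. \tag{B.11}$$
The operator on the left has eigenvalues $\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}-\lambda_i$ with $|\alpha|=m$, so its inverse is bounded. The right side involves only the parts $G_1,\dots,G_m$ of $G$.

*The estimator.* Compute $\hat T,\hat x,\hat G$ and $k$ as in Theorem 6.1, with $h=h_n$. Define $\hat V$ from $\log\hat A$ and (B.11) with $\hat G$ in place of $G$. For $x\in K$, put
$$x_j=\hat T^j(x),\qquad J_j=DQ_{x_j}(x_j),\qquad \Pi_j=J_0^{-1}\cdots J_{j-1}^{-1},\qquad \hat v(x)=\Pi_k\hat V(x_k-\hat x).$$
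Project $\hat v(x)$ onto $B(0,\ln n)$, and return $0$ if a step is undefined. For large $n$, the projection does not increase the error. By (6.1), the event $\Omega^c$ contributes at most $Ch^s\ln n\le Ch^{s-\nu}$ to the risk. We now work on $\Omega$.

*The final point.* By Assumption 8.1, the spectrum of $A$ stays a constant distance from $(-\infty,0]$. The logarithm is therefore Lipschitz near $A$. The induction in Step 2 of Section B.4, applied to (B.11), gives
$$|\hat V(x_k-\hat x)-v(x_k)|\le C\,\mathcal E(h).$$

*The matrices.* Compare $Q_{x_j}$ with the Taylor polynomial of $T$ on $B(x_j,h)$. This gives
$$\|J_j-DT(x_j)\|\le C\,\mathcal E(C_3\rho^j)/h\le C\eta h^{t-1}.$$
By Grönwall's inequality, $\|(DT)^{-1}\|\le C$. Hence $J_j$ is invertible, and $\|J_j^{-1}-A^{-1}\|\le C(\rho^{\gamma j}+h^{t-1})$. These bounds sum to at most $C$ over $j<k$. The matrix $A^{-1}$ has spectral radius $\rho^{-\nu}$, so the proof of Lemma B.1(a) gives $\|\Pi_j\|\le C\rho^{-\nu j}$ for $j\le k$.

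*Telescoping.* By (B.10),
$$\Pi_{j+1}v(x_{j+1})-\Pi_jv(x_j)=\Pi_{j+1}\Big[v(x_{j+1})-v(T(x_j))+\big(DT(x_j)-J_j\big)v(x_j)\Big].$$
Since $|v(x_j)|\le C\rho^j$ and $\rho^j\ge ch$, the bracket has norm at most $C(\rho^j/h)\,\mathcal E(C_3\rho^j)$. Summing and rounding as in Section B.4 gives
$$\|\hat v-v\|_\infty\le C\sum_{i\ge0:\ 2^ih\le C}2^i(2^ih)^{-\nu}\,\mathcal E(2^ih).$$
By Lemma 6.3, the expectation of the right side is at most
$$C_qh^{s-\nu}\sum_{i\ge0:\ 2^ih\le C}2^{-i(\nu-1-d/q)}.$$
For $\nu>1$, take $q>d/(\nu-1)$. For $\nu=1$, take $q\ge d/\kappa$.

**(b)** Choose $0<\mu_1<\dots<\mu_d=\nu\mu_1$ with no relation $\mu_i=\sum_j\alpha_j\mu_j$ for $|\alpha|\ge2$. Since $\nu$ is not an integer, generic intermediate values have this property. Put
$$H=-\operatorname{diag}(\mu_1,\dots,\mu_d),\qquad v(x)=Hx,\qquad A=e^H,\qquad \rho=e^{-\mu_1}.$$
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Fix $r\in(0,1/8)$ with $\frac12-2r>\rho(\frac12+2r)$. Take a smooth $[0,1]$-valued function $g$ that equals $1$ on $B(\mathbf e_1/2,r)$ and vanishes outside $B(\mathbf e_1/2,2r)$.

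For $\delta=\rho^k\le1$ and a small constant $\theta$, define
$$f(x)=\theta\delta^sg(x/\delta)\,\mathbf e_d,\qquad \Psi(x)=x+\sum_{j\ge0}A^{-j}f(A^jx).$$
With $\delta_j=\delta\rho^{-j}$, the $j$-th summand is supported in the slab $\{|x_1/\delta_j-\frac12|\le2r\}$. These slabs are disjoint and locally finite.

The map $\Psi$ changes only the last coordinate, and $|\partial_d\Psi_d-1|\le C\theta\delta^{s-1}\le1/2$. It is therefore a smooth diffeomorphism of $\mathbb R^d$. Let $v'=(D\Psi)^{-1}H\Psi$. Its time-one map is $T'=\Psi^{-1}\circ A\circ\Psi$.

*The maps are close.* Shifting the index gives $A\Psi(x)=\Psi(Ax)+Af(x)$. Since $Af(x)$ is parallel to $\mathbf e_d$,
$$|T'(x)-Ax|\le2|f(x)|\le\delta^s\,\mathbf 1_{B(0,\delta)}(x). \tag{B.12}$$

*The field $v'$ is admissible.* Near the $j$-th slab, $\Psi=A^{-j}\circ(\mathrm{id}+f)\circ A^j$. As $A$ commutes with $H$, direct calculation gives
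$$v'(x)-v(x)=\theta\delta^{s-\nu}\sum_{j\ge0}\delta_j^\nu\,W(A^jx/\delta)\,\mathbf e_d,\qquad W(y)=-\frac{\mu_dg(y)+\nabla g(y)\cdot Hy}{1+\theta\delta^{s-1}\partial_dg(y)}.$$
All derivatives of $W$ are bounded uniformly in $\delta$, and $\|A^j/\delta\|=1/\delta_j$. On a fixed bounded set, only terms with $\delta_j\le C$ occur. The $j$-th of these has $C^s$ norm at most $C\theta(\delta/\delta_j)^{s-\nu}=C\theta\rho^{j(s-\nu)}$. Hence $v'-v$ has $C^s$ norm at most $C\theta$ there.

For small $\theta$, both fields point inward on the boundary of a centered ball containing $\mathcal X$. We cut them off outside a neighborhood of that ball, which does not change their flows on $\mathcal X$. The time-one map of a $C^s$ field has bounded $C^s$ norm on $\mathcal X$. Also $v'=v$ near $0$, and (B.12) with Lemma B.1(b) controls the orbits as in Section B.3. Thus both fields satisfy Assumption 8.1 for large $L$ and small $\delta$.

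*The fields are far apart.* The map $A^k/\delta$ fixes $\mathbf e_1$ and has norm $1$, so it sends $B(\mathbf e_1/2,r)$ into itself. On this ball $W=-\mu_d$, and therefore $|v'-v|=\theta\mu_d\delta^{s-\nu}$.

Choose $k$ with $\rho c_0h_n<\delta\le c_0h_n$. In view of (B.12), the testing argument of Theorem 5.1 completes the proof.

**(c)** Take any $0<\mu_1<\dots<\mu_d=\nu\mu_1$, and define $H$ as above. Put $v'(x)=Hx$ for $x_1\le0$, and
$$v'(x)=Hx+x_1^\nu\cos\big(2\pi\mu_1^{-1}\ln x_1\big)\,\mathbf e_d\quad\text{for }x_1>0.$$
Near $x_1=0$, the $m$-th derivative of the added term is $O(x_1^{\nu-m})$. Since $\nu\ge s$, the field $v'$ is locally $C^s$, and $Dv'(0)=H$.

Along its flow, $x_1(u)=e^{-\mu_1u}x_1$. For $x_1>0$, variation of constants shows that the added term changes the last coordinate at time one by
$$e^{-\mu_d}x_1^\nu\int_0^1\cos\big(2\pi(\mu_1^{-1}\ln x_1-u)\big)\,du=0.$$
Hence $v'$ and $x\mapsto Hx$ have the same time-one map $e^H$. In particular, the origin is globally stable for both. ∎
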